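# Exponential Width and Time for Training a Generative Adversarial Network on a Realizable Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate stationary points of an overparametrized generative adversarial network (GAN) are known to be nearly optimal in total variation, provided that the optimal discriminator satisfies a kernel-norm condition at the point reached. We ask whether realizability of the target can replace this condition, and show that it cannot give polynomial rates. Our example is one-dimensional. It uses a two-layer tanh generator with fixed output weights, a uniform latent variable on finitely many intervals, and an exactly optimal Lipschitz discriminator with small or zero regularization. The target is generated by a function in the neural tangent kernel space, and at width $m$ a generator with error $O(m^{-1/2})$ lies close to the random initialization. We run stochastic gradient descent with stepsizes that decay polynomially faster than $t^{-1/2}$. For every sufficiently large $m$, with a prescribed probability $1-\delta$, the error is at least a constant times $\log^{-22}(3+\min\{m,t\})$ at every iteration $t$. Accuracy $\varepsilon$ therefore requires both width and time $\exp(\varepsilon^{-\Omega(1)})$, and an upper bound of the same form holds for the example. We also construct spurious valleys at every large width.

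## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a map $g_\theta$ so that the law of $g_\theta(Z)$ resembles a target distribution $\mathbb Q$. With a regularized integral probability metric (IPM) as its loss, it minimizes

$$\Phi(\theta)=\max_{f\in\mathcal F}\Big\{\mathbb E[f(g_\theta(Z))]-\mathbb E_{Y\sim\mathbb Q}[f(Y)]-\frac\gamma2\|f\|_{L^2}^2\Big\}.\tag{1.1}$$

Anonymous (2019) analyzes (1.1) for a two-layer generator of width $m$. Theorem 4.8 of that paper bounds the total variation error at an $\varepsilon$-stationary point $\theta^*$ by positive powers of $\gamma$, of $\varepsilon$, and of a kernel error $\varepsilon_K^*\asymp(\log m+\|\theta^*-\theta_0\|^2)/m$. Besides density bounds, it assumes that $\nabla f^*\circ g_{\theta^*}$ lies in a reproducing kernel Hilbert space (RKHS), where $f^*$ is the optimal discriminator. The RKHS norm multiplies the optimization and kernel errors.

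This assumption concerns the output of training, so it cannot be checked beforehand. Guarantees for supervised learning instead place the kernel-norm assumption on the target (Arora et al., 2019; Cao & Gu, 2019). The natural improvement of the GAN theorem would do the same. It would assume that $\mathbb Q$ is the law of $G(Z)$ for some $G$ in the RKHS of the neural tangent kernel (NTK; Jacot et al., 2018), and conclude that polynomial width and time suffice.

We show that this improvement is false. Many maps generate the same distribution, and the loss does not distinguish between them. In our example, an analytic map $G$ and a map $H$ with exactly ten continuous derivatives have the same law, and training moves toward $H$. An analytic network approximates $H$ only logarithmically well. Yet the loss falls just fast enough to stay below the barrier surrounding $H$, so the iterates never leave.

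**Our Contributions.** Both of our results concern a one-dimensional tanh generator with fixed output weights, a disconnected latent set, the 1-Lipschitz discriminator class, small $\gamma$, and large $m$.

First, we bound the error of stochastic gradient descent (SGD) from the standard random initialization above and below by inverse powers of a logarithm (Theorem 4.1). The discriminator is exact, the batch sizes are arbitrary, and the stepsizes decay polynomially faster than $t^{-1/2}$. The target does not depend on $m$, $\gamma$ or $t$. The bounds hold at all times, with no assumption that training stays in the kernel regime.

Second, whenever the latent set has two intervals of different lengths and is disjoint from its reflection, one realizable target produces a spurious valley at every large width (Theorem 4.2). For $\gamma>0$, the valley contains $m^{-1/4}$-stationary points whose error is at least $c(\log m)^{-22}$.

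**Related Work.** No et al. (2021) exclude spurious stationary points for an infinitely wide random-feature generator facing a finite-width discriminator. They report nearly vanishing gradients in experiments and suggest a quantitative finite-width analysis. Yang (2022) studies the one-dimensional Wasserstein landscape over all square-integrable generators and relates its nonconvexity to the nonuniqueness of transport maps. Lei et al. (2020) and Balaji et al. (2021) prove global convergence against restricted discriminators.

The negative results known to us have other causes. Salmona et al. (2022) and Tam et al. (2026) study targets for which *every* accurate generator has large derivatives. Chen et al. (2022a) exploit computationally bounded discriminators, and Chen et al. (2022b) prove statistical-query hardness in growing dimension. Sun et al. (2020) and Becker et al. (2022) find bad basins or local minima for finitely many generated points. Venturi et al. (2019) construct spurious valleys in supervised learning at any given width, for a suitably chosen data distribution. We know of no earlier exponential lower bound for randomly initialized GAN training on a fixed realizable target with an optimal Lipschitz discriminator.

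Several of our tools are borrowed. We use the Moreau envelope as a potential, following Davis & Drusvyatskiy (2019), and compare SGD with a reference network, as in Cao & Gu (2019). The latent set comes from the flat limit of kernel interpolation (Driscoll & Fornberg, 2002). We extract polynomials from an activation in the manner of Mhaskar (1996). Combining energy decay with control of a stronger norm also underlies the local convergence results of Chizat et al. (2026) for Stein variational gradient flow.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. Functions on a finite union of intervals $\mathcal Z$ are differentiated on each interval separately. Their norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^k}$ are taken over $\mathcal Z$, and $\|v\|_W^2=\|v\|_\infty^2+\int_{\mathcal Z}(v')^2$. For $c:\mathbb R\to\mathbb R$, we let $|c|_{\rm BV}$ be the sum of $\sup|c|$ and the total variation of $c$. Unnumbered positive constants may change between occurrences.

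## 2 Background

### 2.1 Integral Probability Metrics

Let $\mathcal F$ consist of the 1-Lipschitz functions on $\mathbb R$ with $f(0)=0$. This is the class considered in Lemma 4.6 of Anonymous (2019), and its IPM is the Wasserstein distance $W_1$. For distributions on an interval of length $R$, we have $W_1\le R\cdot\mathrm{TV}$.

Suppose both distributions in (1.1) are supported in $[-R,R]$. Clipping $f$ between $\pm(2R-|x|)_+$ keeps it in $\mathcal F$, preserves it on $[-R,R]$, and does not increase $\|f\|_{L^2}$. The maximization can therefore be restricted to a uniformly compact convex class. A maximizer exists, and it is unique if $\gamma>0$. When $\gamma=0$ the penalty is omitted.

### 2.2 Polynomial Approximation

Let $E_n(v)$ be the least uniform error in approximating $v$ by a polynomial of degree at most $n\ge1$ on a fixed compact interval. We use the following classical facts (see DeVore & Lorentz, 1993, and Bernstein, 1938, for (P4)).

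- **(P1)** A polynomial $\pi$ of degree at most $n$ satisfies $\|\pi\|_{C^2}\le Cn^4\|\pi\|_\infty$. If $|\pi|\le1$ on $[-1,1]$, its coefficients have modulus at most $3^n$.
- **(P2)** If $v^{(k-1)}$ is $M$-Lipschitz and $n\ge k$, then $E_n(v)\le C_kMn^{-k}$.
- **(P3)** If $v$ is holomorphic and bounded by $M$ on a fixed complex neighborhood of the interval, then $E_n(v)\le CMe^{-cn}$.
- **(P4)** On $[-1,1]$, we have $E_n(|x|^{11})\ge cn^{-11}$.

## 3 Stochastic Gradient Descent for GANs

### 3.1 The Generator and Its Kernel

We take the architecture of Anonymous (2019) with input and output dimension one:

$$g_\theta(z)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma([\theta]_i z),\qquad\sigma=\tanh.$$

The signs $a_i\in\{\pm1\}$ stay fixed, and independently $\theta_0\sim N(0,I_m)$. Since $\sigma$ is odd, the isometry $[\theta]_i\mapsto a_i[\theta]_i$ reduces all our statements to the case $a_i=1$, which we assume from now on.

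Call $\mathcal Z\subset[-1,1]$ *admissible* if it is a finite union of disjoint nondegenerate closed intervals and $\mathcal Z\cap(-\mathcal Z)=\emptyset$. Let $Z$ be uniform on $\mathcal Z$, and let $\mathbb P_\theta$ be the law of $g_\theta(Z)$. With $w\sim N(0,1)$, define

$$K(z,z')=zz'\,\mathbb E[\sigma'(wz)\sigma'(wz')],\qquad \mathcal Tc(z)=\mathbb E[c(w)\,z\,\sigma'(wz)].$$

The kernel $K$ is the NTK, and its RKHS contains $\mathcal A=\{\mathcal Tc:|c|_{\rm BV}<\infty\}$.

Fix a complex neighborhood $\Omega$ of $\mathcal Z$ whose closure lies in $\{\zeta:|\mathrm{Im}\,\zeta|<|\mathrm{Re}\,\zeta|,\ |\zeta|<2\}$, and let $\|\cdot\|_\Omega$ be the supremum norm on it. Cauchy's estimates give $\|v\|_{C^k}\le C_k\|v\|_\Omega$ for holomorphic $v$. Let $\Delta(\theta)$ be the Kolmogorov distance between the empirical law of the entries of $\theta$ and $N(0,1)$. Let $\theta[c]$ have entries $[\theta]_i+c([\theta]_i)/\sqrt m$.

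**Lemma 3.1.** For admissible $\mathcal Z$ and $m\ge3$, the following hold.

1. $\|g_\theta\|_\Omega\le C\sqrt m$, $\ \|g_\theta-g_{\theta'}\|_\Omega\le C\|\theta-\theta'\|$, and $\mathbb E\|g_{\theta_0}\|_\Omega\le C$.
2. For $z\in\mathcal Z$, the gradient $\nabla_\theta g_\theta(z)$ has norm at most 1 and is $m^{-1/2}$-Lipschitz in $\theta$.
3. $\|\theta[c]-\theta\|\le|c|_{\rm BV}$ and $\|g_{\theta[c]}-g_\theta-\mathcal Tc\|_\Omega\le C\big(\Delta(\theta)|c|_{\rm BV}+m^{-1/2}|c|_{\rm BV}^2\big)$.
4. There is $\bar\theta$, depending on $\theta_0$, with $g_{\bar\theta}=0$, $\Delta(\bar\theta)\le1/m$ and $\mathbb E\|\bar\theta-\theta_0\|^2\le C\log\log m$.

The next lemma shows in particular that the kernel is universal on $\mathcal Z$.

**Lemma 3.2.** For admissible $\mathcal Z$, the space $\mathcal A$ is dense in every $C^k(\mathcal Z)$. Moreover, for $\|v\|_{C^{10}}\le1$ and $n\ge1$, there is $c$ with $|c|_{\rm BV}\le e^{Cn}$ and $\|\mathcal Tc-v\|_\infty\le Cn^{-10}$.

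### 3.2 Gradient Algorithm

At iteration $t$, an oracle returns a maximizer $f_t$ in (1.1) at $\theta_t$. We then draw $n_t\ge1$ fresh latent samples and set

$$\theta_{t+1}=\theta_t-\eta_t\xi_t,\qquad \xi_t=\frac1{n_t}\sum_{j=1}^{n_t}f_t'\big(g_{\theta_t}(Z_{t,j})\big)\,\nabla_\theta g_{\theta_t}(Z_{t,j}).\tag{3.1}$$

Here $f'$ denotes the upper right derivative, which exists everywhere and lies in $[-1,1]$. The stepsizes are deterministic and satisfy, for some $\bar\eta,b>0$,

$$0\le\eta_t\le\bar\eta\,(t+1)^{-1/2-2b}.\tag{3.2}$$

This includes running $T$ iterations with the constant stepsize $\bar\eta T^{-1/2-2b}$.

## 4 Main Results

Call $\mathbb Q$ *realizable* if it is the law of $G(Z)$ for some $G\in\mathcal A$ with nowhere vanishing derivative on $\mathcal Z$. Call it *regular* if its support is a finite union of compact intervals on which its density is positive and $C^9$.

### 4.1 Logarithmic Convergence from Random Initialization

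**Theorem 4.1 (Main Theorem).** There is an admissible set $\mathcal Z$ of 23 intervals with the following property. For any $\delta\in(0,1)$ and $\bar\eta,b>0$, there are a regular realizable target $\mathbb Q$ and constants $\gamma_0,m_0,c,C>0$ such that, for all $m\ge m_0$, all $\gamma\in[0,\gamma_0]$, all batch sizes, and all stepsizes satisfying (3.2), the following hold with probability at least $1-\delta$.

1. Some $\theta^\circ$ satisfies $\|\theta^\circ-\theta_0\|\le C\sqrt{\log\log m}$ and $\mathrm{TV}(\mathbb P_{\theta^\circ},\mathbb Q)\le Cm^{-1/2}$.
2. Simultaneously for all $t\ge0$, each of $\Phi(\theta_t)$, $W_1(\mathbb P_{\theta_t},\mathbb Q)$ and $\mathrm{TV}(\mathbb P_{\theta_t},\mathbb Q)$ lies in
$$\big[c\,\ell_t^{-22},\ C\,\ell_t^{-5}\big],\qquad\text{where }\ \ell_t=\log\Big(3+\min\Big\{m,\sum_{s<t}\eta_s\Big\}\Big).$$

On this event, reaching a small error $\varepsilon$ requires
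$$\min\{m,t\}\ge\exp(c\,\varepsilon^{-1/22}).$$
With $\eta_t=(t+1)^{-3/4}$, it suffices that $\min\{m,t\}\ge\exp(C\varepsilon^{-1/5})$. In contrast, width $O(\varepsilon^{-2})$ suffices to represent the target to accuracy $\varepsilon$. The lower bound is uniform in $\gamma$ and applies to $\Phi$ itself, so it is not a regularization bias.

### 4.2 Spurious Valleys and Stationary Points

The obstruction in the landscape needs only two latent intervals.

**Theorem 4.2.** Let $\mathcal Z$ be admissible, with at least two intervals of different lengths. There are a regular realizable target $\mathbb Q$ and constants $\gamma_0,m_0,c,C>0$ such that, for $m\ge m_0$ and $\gamma\in[0,\gamma_0]$, we have $\inf\Phi\le Cm^{-1/2}$, while some open set $V\subset\mathbb R^m$ has the following properties.

1. $c(\log m)^{-22}\le\inf_V\Phi\le C(\log m)^{-10}$, and $\Phi\ge c(\log m)^{-8}$ on $\partial V$.
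2. For $\theta\in V$, we have $\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\ge c(\log m)^{-22}$. The support of $\mathbb P_\theta$ lies in $[-C,C]$, and its density lies in $[c,C]$ on that support.
3. If $\gamma>0$, then with probability tending to one as $m\to\infty$, uniformly in $\gamma$, some $\theta^*\in V$ satisfies $\|\nabla\Phi(\theta^*)\|\le m^{-1/4}$ and $\|\theta^*-\theta_0\|\le m^{1/4}$.

Take $\gamma=1/m$ in part 3. Then $\gamma$, $\varepsilon$ and $\varepsilon_K^*$ are all polynomially small in $m$, but the error is not. Thus Theorem 4.8 of Anonymous (2019) cannot keep a polynomial bound if it assumes of $\mathbb P_{\theta^*}$ only bounded support and two-sided density bounds, even when the target is realizable.

**Scope.** Our results limit extensions of that paper and do not contradict its conditional statements. Its convergence lemma uses a fixed stepsize and assumes that the density is Lipschitz in $\theta$ with values in $L^2$. That assumption fails here, because moving a jump of the density by $s$ changes it by order $\sqrt s$ in $L^2$. We make no claim about stepsizes outside (3.2), connected latent sets, or other activations. The exponents 22 and 5 are not optimized.

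## 5 Proof Sketch

This section states the main lemmas. The appendices contain all proofs.

**Two Maps with the Same Law.** A *template* is an admissible $\mathcal Z$ together with a smooth $h>0$ on $\mathcal Z$, with $h'$ nowhere zero, satisfying two conditions.

- The images of the intervals are disjoint, except for two intervals $I,I'$ of lengths $\lambda<\lambda'$ whose images share exactly one endpoint.
- For suitable isometries $\iota:[0,\lambda]\to I$ and $\iota':[0,\lambda']\to I'$, the concatenation $\bar h$ of $h\circ\iota$ followed by $h\circ\iota'$ is $C^{10}$ on $[0,\lambda+\lambda']$.

Traversing $I$ and $I'$ in the opposite order preserves the law and moves the junction. A singularity hidden at the junction in one order lies inside $I'$ in the other.

**Lemma 5.1.** For any template and all small $\beta>0$, there are $G\in\mathcal A$ with nowhere zero derivative and $H\in C^{10}(\mathcal Z)$ with $\|H-h\|_{C^{10}}\le\beta$ such that $G(Z)$ and $H(Z)$ have the same regular law. The images of the intervals under $H$ have disjoint interiors. The map $H$ is piecewise smooth, and $H^{(11)}$ has a nonzero jump at an interior point of $I'$.

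For such $H$, write
$$\Psi_\gamma(v)=\max_{f\in\mathcal F}\Big\{\mathbb E[f(v(Z))-f(H(Z))]-\frac\gamma2\|f\|_{L^2}^2\Big\}.$$
This functional is nonnegative, vanishes at $H$, and is 1-Lipschitz for $\|\cdot\|_\infty$. We omit the argument $Z$ inside expectations.

**A Barrier Above a Floor.** Near $H$, the loss is weakly convex and grows at least quadratically.

**Lemma 5.2.** There are $\beta_0,r,\gamma_1,C>0$ and $\Lambda\ge1$, depending only on the template, such that the following holds. Let $H$ come from Lemma 5.1 with $\beta\le\beta_0$, and let $\gamma\in[0,\gamma_1]$. Let $v,\tilde v$ lie within $C^2$-distance $r$ of $H$, and let $f$ attain $\Psi_\gamma(v)$. Then $|v'|\ge1/C$ and

$$\Psi_\gamma(\tilde v)\ge\Psi_\gamma(v)+\mathbb E[f'(v)(\tilde v-v)]-\Lambda\|\tilde v-v\|_W^2,\tag{5.1}$$
$$\Psi_\gamma(v)\ge2\Lambda\|v-H\|_W^2,\tag{5.2}$$
$$\mathbb E[f'(v)(v-H)]\ge\Psi_\gamma(v)/2.\tag{5.3}$$

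**Lemma 5.3.** For $H$ as in Lemma 5.2, any $\nu\ge1$, and any holomorphic $v$, real on $\mathcal Z$, with $\|v\|_\Omega\le e^\nu$,

$$\|v-H\|_{C^2}\le C\big(\nu^4\|v-H\|_\infty+\nu^{-4}\big),\tag{5.4}$$
$$\|v-H\|_\infty\ge c_H\,\nu^{-11}.\tag{5.5}$$

The constant $C$ depends only on the template, and $c_H>0$ may also depend on $H$.

By Lemma 3.1, we may take $\nu\asymp\log m$ for every parameter, and $\nu\asymp\ell_t$ along the trajectory. Leaving the neighborhood of $H$ then costs a loss of order at least $\nu^{-8}$, while SGD keeps a potential below order $\nu^{-10}$. Inside the neighborhood, the loss cannot fall below order $\nu^{-22}$.

**Entering the Valley.** While the target lies to the right of the generator, the discriminator pushes almost every sample to the right.

**Lemma 5.4.** Suppose $v,H$ take values in $[-2,2]$ and $v\le H-\beta$ with $\beta>0$. Then $\Psi_\gamma(v)\ge\beta-6\gamma$, and every maximizer $f$ satisfies $\Pr[f'(v(Z))\ne-1]\le16\gamma(4/\beta+2)$.

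The generator therefore first moves in the deterministic direction $\mathbb E[K(\cdot,Z)]$. We choose the latent set so that this direction is a template. Scaling up the target then makes the random initial function negligible.

**Lemma 5.5.** There is an admissible $\mathcal Z$ with 23 intervals for which $h=\mathbb E[K(\cdot,Z)]$ is a template.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The sector $\{|\mathrm{Im}\,\zeta|\le|\mathrm{Re}\,\zeta|\}$ is invariant under real scalings. On it, $\sigma$ is bounded and $\sigma',\sigma''$ decay exponentially. Together with Cauchy–Schwarz, this gives the first two bounds in part 1.

The summands of $g_{\theta_0}(\zeta)$ are independent and centered, so $\mathbb E|g_{\theta_0}(\zeta)|^2\le C$ on the sector. The mean value inequality bounds $\|g_{\theta_0}\|_\Omega$ by a constant times its $L^2$-norm on a slightly larger domain. This completes part 1. Part 2 follows from $|\sigma'|,|\sigma''|\le1$ on $\mathbb R$.

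The first bound in part 3 is immediate. Taylor's formula gives
$$g_{\theta[c]}(\zeta)-g_\theta(\zeta)=\frac1m\sum_i c([\theta]_i)\,\zeta\,\sigma'([\theta]_i\zeta)+O\big(m^{-1/2}|c|_{\rm BV}^2\big).$$
The function $w\mapsto c(w)\zeta\sigma'(w\zeta)$ has variation at most $C|c|_{\rm BV}$. By integration by parts, its empirical and Gaussian averages differ by at most $C\Delta(\theta)|c|_{\rm BV}$.

For part 4, divide $\mathbb R$ into $m$ intervals of equal Gaussian mass. Replace the $i$-th smallest entry of $\theta_0$ by the Gaussian conditional mean on the $i$-th interval. The resulting entries are symmetric about zero, so $g_{\bar\theta}=0$. Each interval contains one entry, so $\Delta(\bar\theta)\le1/m$.

Let $\mu_m$ be the empirical law of the entries of $\theta_0$. Jensen's inequality gives $\|\bar\theta-\theta_0\|^2\le mW_2^2(\mu_m,N(0,1))$. The claim follows from $\mathbb EW_2^2(\mu_m,N(0,1))\le C(\log\log m)/m$ (Bobkov & Ledoux, 2019, Corollary 6.14). ∎

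### A.2 Proof of Lemma 3.2

Write $\sigma'(x)=\sum_jt_jx^j$. The classical expansion
$$\tanh x=\sum_{l\ge1}(-1)^{l-1}\frac{2(4^l-1)}{\pi^{2l}}\Big(\sum_{k\ge1}k^{-2l}\Big)x^{2l-1}$$
gives $|t_j|\le C$ for all $j$ and $|t_j|\ge2^{-j-2}$ for even $j$.

Let $P_i$ be the Legendre polynomials, and let $p_{ij}$ be the coefficient of $s^j$ in $P_i$. For $j\le n$, put $k_j=\sum_{i\le2n}(i+\frac12)p_{ij}P_i$. Then $\int_{-1}^1k_j(s)s^i\,ds=\mathbb 1\{i=j\}$ for $i\le2n$, and $\|k_j\|_{C^1[-1,1]}\le C^n$ by (P1). Hence, for $|\zeta|\le2$ and $0<\epsilon\le1/4$,
$$\Big|\epsilon^{-j}\int_{-1}^1k_j(s)\,\zeta\sigma'(\epsilon s\zeta)\,ds-t_j\zeta^{j+1}\Big|\le C^n\epsilon^{-n}\sum_{i>2n}(2\epsilon)^i\le(C\epsilon)^n.$$

Let $\pi$ be an odd polynomial of degree at most $n$, bounded by 1 on $[-1,1]$. Its coefficients are at most $3^n$. A combination of the integrals above, over even $j$, therefore approximates $\pi$ on $|\zeta|\le2$ within $(C\epsilon)^n$. Fix $\epsilon$ so that this is at most $e^{-n}$. Substituting $w=\epsilon s$ and dividing by the Gaussian density expresses the combination as $\mathcal Tc$, with $c$ supported in $[-\epsilon,\epsilon]$ and $|c|_{\rm BV}\le e^{Cn}$.

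By admissibility, each $v\in C^k(\mathcal Z)$ has an odd extension to $[-1,1]$ of comparable $C^k$-norm. Odd polynomials are thus dense in $C^k(\mathcal Z)$. Letting $n\to\infty$ for fixed $\pi$ and using Cauchy's estimates proves that $\mathcal A$ is dense. For the quantitative claim, apply (P2) to the extension, take the odd part of the approximant, and use the preceding paragraph. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Take the template of Lemma 5.5 and let $h_*=\min h$. Since $|K|\le1$, we have $0<h_*\le h\le1$. We make the following choices in order.

1. Choose a small $\kappa>0$ and set $\beta=\kappa h_*/4\le\beta_0$.
2. Take $G,H$ from Lemma 5.1 for this $\beta$.
3. Choose a large $L$ and let $\mathbb Q$ be the law of $LG(Z)$.
4. Choose $\gamma_0$ so that $\tilde\gamma:=\gamma L^2$ is sufficiently small, and in particular at most $\gamma_1$.
5. Choose a large $m_0\ge L^8$.

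In Steps 1–4, constants depend only on the template, $b$ and $\bar\eta$. In particular, they do not depend on $\kappa$, $H$ or $L$.

**Step 1: Rescaling.** Set
$$u_\vartheta=g_{\theta_0+L\vartheta}/L,\quad\varphi(\vartheta)=\Psi_{\tilde\gamma}(u_\vartheta),\quad\alpha_t=\eta_t/L,\quad\tau_t=\sum_{s<t}\alpha_s.$$
The substitution $f(x)=L\tilde f(x/L)$ shows that $\Phi(\theta_0+L\vartheta)=L\varphi(\vartheta)$. Algorithm (3.1) becomes $\vartheta_{t+1}=\vartheta_t-\alpha_t\xi_t$, with $\vartheta_0=0$ and $\|\xi_t\|\le1$. Thus $\|\vartheta_t\|\le\tau_t$.

Write $u_t=u_{\vartheta_t}$. The conditional mean of $\xi_t$ is $\bar\xi_t=\mathbb E_Z[\tilde f_t'(u_t)\nabla u_t]$, where $\tilde f_t$ attains $\Psi_{\tilde\gamma}(u_t)$. For large $L$,
$$\alpha_t\le\kappa,\qquad\sum_{j\ge s}\alpha_j^2\le CL^{-2}(1+s)^{-4b}.\tag{B.1}$$
Lemma 3.1 and $L\le m^{1/8}$ give, for $z\in\mathcal Z$,
$$\|u_\vartheta-u_y\|_\Omega\le C\|\vartheta-y\|,\quad\|\nabla u_\vartheta(z)\|\le1,\quad\|\nabla u_\vartheta(z)-\nabla u_y(z)\|\le m^{-3/8}\|\vartheta-y\|.\tag{B.2}$$
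In particular, $\varphi$ is 1-Lipschitz.

By (5.1) and (B.2), there is a constant $B\ge1$ such that
$$\varphi(y)\ge\varphi(\vartheta_t)+\langle\bar\xi_t,y-\vartheta_t\rangle-B\|y-\vartheta_t\|^2\tag{B.3}$$
whenever $u_t$ and $u_y$ are within $C^2$-distance $r$ of $H$. Enlarge $B$ so that a parameter change of size $1/B$ changes $u$ by at most $r/2$ in $C^2$. Define
$$\mathcal E_t=\min_y\big\{\varphi(y)+B\|y-\vartheta_t\|^2\big\}\le\varphi(\vartheta_t),$$
and choose a minimizer $\hat\vartheta_t$ measurably. Since $\varphi$ is 1-Lipschitz, $\|\hat\vartheta_t-\vartheta_t\|\le1/B$.

**Step 2: The good event.** By Lemma 3.1, Markov's inequality, and the Dvoretzky–Kiefer–Wolfowitz inequality, the bounds
$$\|u_0\|_\Omega\le L^{-1/2},\qquad\Delta(\theta_0)\le m^{-3/8}$$
hold with probability at least $1-\delta/3$. Condition on such a $\theta_0$. For $y[c]=(c([\theta_0]_i)/\sqrt m)_{i\le m}$, Lemma 3.1 gives
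$$\|u_{y[c]}-u_0-\mathcal Tc\|_\infty\le Cm^{-3/8}\big(|c|_{\rm BV}+|c|_{\rm BV}^2\big).\tag{B.4}$$

Apply Lemma 3.2 to $H-u_0$, whose $C^{10}$-norm is bounded by a constant. We obtain $C_0\ge1$ such that, with $R_n=e^{C_0n}$, each $n\ge1$ with $R_n^{24}\le m$ has a reference point $y_n$ satisfying
$$\|y_n\|\le R_n,\qquad\|u_{y_n}-H\|_\infty\le Cn^{-10}.\tag{B.5}$$
For those $n$ for which $\tau$ also reaches $R_n^3$, let $\mathcal I_n=\{s:R_n\le\tau_s<R_n^3\}$. These windows are deterministic. For $s\in\mathcal I_n$ we have $s\ge R_n$ and $\|\vartheta_s-y_n\|\le2R_n^3$. Also $\sum_{s\in\mathcal I_n}\alpha_s\ge R_n^3/2$.

The process $M_t=2B\sum_{s<t}\alpha_s\langle\xi_s-\bar\xi_s,\hat\vartheta_s-\vartheta_s\rangle$ is a martingale with increments bounded by $4\alpha_s$. We claim that, for large $L$, the following hold together with conditional probability at least $1-\delta/3$:
$$\sup_t\Big\|\sum_{s<t}\alpha_s(\xi_s-\bar\xi_s)\Big\|\le L^{-1/2},\tag{B.6}$$
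$$|M_t-M_s|+B\sum_{j\ge s}\alpha_j^2\le\kappa(1+s)^{-b}\quad\text{for all }s\le t,\tag{B.7}$$
$$\Big|\sum_{s\in\mathcal I_n}\alpha_s\langle\xi_s-\bar\xi_s,\vartheta_s-y_n\rangle\Big|\le R_n^{3-b}\quad\text{for every window.}\tag{B.8}$$

By (B.1) and Doob's inequality, (B.6) fails with probability at most $C/L$. For (B.7), put $s_j=2^j-1$. The event $\sup_{t\ge s_j}|M_t-M_{s_j}|>\kappa2^{-b(j+1)}/4$ has probability at most $C(\kappa L)^{-2}2^{-2bj}$. Outside these events, $|M_t-M_s|\le\kappa(1+s)^{-b}/2$ for all $s\le t$, and (B.1) bounds the remaining term. By Chebyshev's inequality, (B.8) fails for a given $n$ with probability at most $CL^{-2}R_n^{-2b}$. Summing these probabilities proves the claim. We work on this event from now on.

**Step 3: The initial phase.** Let $t_0\le\infty$ be the first time with $\tau_t\ge1-\kappa$. For finite $t\le t_0$, we have $\tau_t\le1$ and $|u_t|\le2$. Also $|H|\le2$. We prove by induction that
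$$\|u_t-\tau_th\|_\infty\le\beta\qquad(t\le t_0).\tag{B.9}$$

Suppose (B.9) holds at all $s<t$. Each such $s$ is smaller than $t_0$, so
$$u_s\le h-\kappa h_*+\beta\le H-\beta.$$
Put $c_h(w)=\mathbb E[Z\sigma'(wZ)]$. Then $|c_h|_{\rm BV}\le3$, $\mathcal Tc_h=h$, and $y[c_h]=\mathbb E_Z\nabla u_0$. Lemma 5.4 and (B.2) give
$$\|\bar\xi_s+y[c_h]\|\le C\tilde\gamma/\beta+m^{-3/8}.$$
Summing and using (B.6) yields
$$\|\vartheta_t-y[\tau_tc_h]\|\le C\tilde\gamma/\beta+m^{-3/8}+L^{-1/2}.$$
By (B.2) and (B.4), the left side of (B.9) is at most $C(\tilde\gamma/\beta+m^{-3/8}+L^{-1/2})$. Our choices make this at most $\beta$, completing the induction.

Lemma 5.4 now gives $\varphi(\vartheta_t)\ge\beta/2$ for $t<t_0$. If $t_0$ is finite, then
$$\|u_{t_0}-H\|_\infty\le\kappa+2\beta\le2\kappa.\tag{B.10}$$

**Step 4: Confinement.** Suppose $t_0<\infty$, and put $\tilde\ell_t=\log(3+\min\{m,\tau_t\})$. By Lemma 3.1,
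$$\|u_t\|_\Omega\le\min\{1+C\tau_t,\ C\sqrt m\}\le e^{C\tilde\ell_t}.\tag{B.11}$$
We prove by induction that
$$\|u_t-H\|_{C^2}\le r/2\qquad(t\ge t_0).\tag{B.12}$$
At $t_0$, this follows for small $\kappa$ from (B.10) and (5.4) with $\nu=\kappa^{-1/10}$. Assume it holds at times $t_0,\dots,t$.

*The potential almost decreases.* For $t_0\le s\le t$, inequality (B.3) applies with $y=\hat\vartheta_s$. It gives $\langle\bar\xi_s,\hat\vartheta_s-\vartheta_s\rangle\le\mathcal E_s-\varphi(\vartheta_s)\le0$. Using $\hat\vartheta_s$ as a competitor at time $s+1$, we get
$$\mathcal E_{s+1}\le\mathcal E_s+2B\alpha_s\langle\xi_s,\hat\vartheta_s-\vartheta_s\rangle+B\alpha_s^2\le\mathcal E_s+M_{s+1}-M_s+B\alpha_s^2.$$
Therefore, by (B.7),
$$\mathcal E_t\le\varphi(\vartheta_s)+\kappa(1+s)^{-b}\qquad(t_0\le s\le t).\tag{B.13}$$
Taking $s=t_0$ gives $\mathcal E_t\le3\kappa$.

*The potential becomes small.* Let $n=\lfloor\log\min\{m,\tau_t\}/(24C_0)\rfloor$, and suppose $n\ge1$. Then $\mathcal I_n\subset[t_0,t)$. For $s\in\mathcal I_n$, Taylor's formula with (B.2), followed by (5.3) and (B.5), gives
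$$\langle\bar\xi_s,\vartheta_s-y_n\rangle\ge\mathbb E[\tilde f_s'(u_s)(u_s-u_{y_n})]-2m^{-3/8}R_n^6\ge\tfrac12\varphi(\vartheta_s)-Cn^{-10}.$$
Here we used $m^{-3/8}\le R_n^{-9}$. At the start of the window, the distance to $y_n$ is at most $3R_n$. Expanding $\|\vartheta_{s+1}-y_n\|^2$, summing over the window, and using (B.7) and (B.8), we obtain
$$\sum_{s\in\mathcal I_n}\alpha_s\big(\varphi(\vartheta_s)-Cn^{-10}\big)\le9R_n^2+2R_n^{3-b}+1.$$
Since $\sum_{\mathcal I_n}\alpha_s\ge R_n^3/2$, some $s\in\mathcal I_n$ has $\varphi(\vartheta_s)\le Cn^{-10}$. As $s\ge R_n$, (B.13) gives $\mathcal E_t\le Cn^{-10}\le C\tilde\ell_t^{-10}$.

If instead $n<1$, then $\tilde\ell_t\le C$, and the same bound follows from $\mathcal E_t\le3\kappa$. In both cases,
$$\mathcal E_t\le C\nu_t^{-10},\qquad\nu_t:=\max\{\tilde\ell_t,\kappa^{-1/10}\}.$$

*The barrier is not reached.* Applying (5.2) at $\hat\vartheta_t$ gives
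$$\|u_t-H\|_W\le\sqrt{\varphi(\hat\vartheta_t)}+C\|\hat\vartheta_t-\vartheta_t\|\le C\sqrt{\mathcal E_t}\le C\nu_t^{-5}.\tag{B.14}$$
By (B.11), we may use (5.4) with $\nu=C\nu_t$. It yields
$$\|u_t-H\|_{C^2}\le C/\nu_t\le C\kappa^{1/10}\le r/4$$
for small $\kappa$. The next update changes $u$ by at most $C\alpha_t\le r/4$ in $C^2$. This proves (B.12) at time $t+1$. Hence (B.12) and (B.14) hold for all $t\ge t_0$.

**Step 5: Conclusion.** Constants may now depend on all our fixed choices, so $\tilde\ell_t\asymp\ell_t$. The generated distributions have uniformly bounded supports, and thus $\Phi\le W_1\le C\cdot\mathrm{TV}$ along the trajectory. It suffices to bound $\Phi$ below and $\mathrm{TV}$ above.

For $t<t_0$, the quantity $\ell_t$ is bounded and $\Phi(\theta_t)\ge L\beta/2$, which gives both bounds. For $t\ge t_0$, inequalities (5.2), (5.5) and (B.11) give $\Phi(\theta_t)\ge c\ell_t^{-22}$. Lemma D.1 and (B.14) give $\mathrm{TV}(\mathbb P_{\theta_t},\mathbb Q)\le C\ell_t^{-5}$. This proves part 2.

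For part 1, write $LG=\mathcal Tc_G$ and take $\theta^\circ=\bar\theta[c_G]$. Lemma 3.1 gives $\|g_{\theta^\circ}-LG\|_\Omega\le Cm^{-1/2}$, and Lemma D.1 gives the total variation bound for large $m$. By Markov's inequality, $\|\theta^\circ-\theta_0\|\le C\sqrt{\log\log m}$ except with probability $\delta/3$. ∎

### B.2 Proof of Theorem 4.2

Translate the intervals of $\mathcal Z$ into $(0,\infty)$ so that two of different lengths become adjacent and the rest stay separate. This defines a template. Fix $G,H$ from Lemma 5.1 with $\beta\le\beta_0$, let $\mathbb Q$ be their common law, and set $\gamma_0=\gamma_1$. Writing $G=\mathcal Tc_G$, Lemma 3.1 gives $\Phi(\bar\theta[c_G])\le Cm^{-1/2}$.

Let $V=\{\theta:\|g_\theta-H\|_{C^2}<r\}$ and $\nu=\log m$. For large $m$, every $\theta$ satisfies $\|g_\theta\|_\Omega\le e^\nu$. On $V$, (5.2) and (5.5) give $\Phi\ge c\nu^{-22}$. On $\partial V$ the $C^2$-distance equals $r$, so (5.4) gives $\|g_\theta-H\|_\infty\ge c\nu^{-4}$, and (5.2) gives $\Phi\ge c\nu^{-8}$.

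Apply Lemma 3.2 to $H$ with $n$ a small multiple of $\log m$, so that $|c|_{\rm BV}\le m^{1/8}$. Then $\theta^1=\bar\theta[c]$ satisfies $\Phi(\theta^1)\le\|g_{\theta^1}-H\|_\infty\le C\nu^{-10}$. By (5.4), $\theta^1\in V$. This proves part 1. Part 2 follows from $\Phi\le C\cdot\mathrm{TV}$ on $V$ and the two-sided bounds on $|g_\theta'|$.

Now let $\gamma>0$. By Lemma D.1, $\mathbb E[f(g_\theta)]$ is differentiable on $V$, with gradient $\mathbb E[f'(g_\theta)\nabla g_\theta]$. Formula (D.1) shows that this gradient is jointly continuous in $\theta$ and $f$, with the uniform topology on the compact class of Section 2.1. The maximizer is unique, so $\Phi$ is differentiable on $V$ by Danskin's theorem.

As in the variational principle of Ekeland (1974), let $\theta^*$ minimize the coercive function $\Phi(\theta)+m^{-1/4}\|\theta-\theta^1\|$ over $\overline V$. The minimum is at most $C\nu^{-10}$, so $\theta^*\notin\partial V$. It follows that $\|\nabla\Phi(\theta^*)\|\le m^{-1/4}$. Finally,
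$$\|\theta^*-\theta_0\|\le Cm^{1/4}\nu^{-10}+m^{1/8}+\|\bar\theta-\theta_0\|,$$
which is at most $m^{1/4}$ with probability tending to one. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $G_0=h$ outside $I\cup I'$, and set $G_0(\iota'(s))=\bar h(s)$ and $G_0(\iota(s))=\bar h(\lambda'+s)$. Define
$$A_j(v)=(v\circ\iota')^{(j)}(\lambda')-(v\circ\iota)^{(j)}(0).$$
Then $G_0\in C^{10}(\mathcal Z)$ and $A_j(G_0)=0$ for $j\le10$.

The map $(A_0,\dots,A_{11})$ sends $C^{11}(\mathcal Z)$ onto $\mathbb R^{12}$. By density it also sends $\mathcal A$ onto $\mathbb R^{12}$, so there are $v_0,\dots,v_{11}\in\mathcal A$ with $A_i(v_j)=\mathbb 1\{i=j\}$. Approximate $G_0$ in $C^{10}$ by $\tilde G\in\mathcal A$, subtract $\sum_{j\le10}A_j(\tilde G)v_j$, and add a small multiple of $v_{11}$ if needed. This gives $G\in\mathcal A$, arbitrarily close to $G_0$ in $C^{10}$, with $A_j(G)=0$ for $j\le10$ and $A_{11}(G)\ne0$.

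Let $\bar G$ be the concatenation of $G\circ\iota'$ followed by $G\circ\iota$. It is $C^{10}$-close to $\bar h$, and its eleventh derivative jumps at $\lambda'$. Define $H=G$ outside $I\cup I'$, and
$$H(\iota(s))=\bar G(s),\qquad H(\iota'(s))=\bar G(\lambda+s).$$
Then $H(Z)$ and $G(Z)$ have the same law, and $H$ is close to $h$. The jump occurs at $\iota'(\lambda'-\lambda)$, which is interior to $I'$.

For a close enough approximation, $\bar G$ and the remaining branches have nonvanishing derivatives and disjoint images in $(0,\infty)$. Their inverses are $C^{10}$, so the law is regular. ∎

### C.2 Proof of Lemma 5.2

Choose $\beta_0$ and $r$ small enough that Lemma D.1 applies uniformly on the $C^2$-ball of radius $r$ around $H$. Let $\Lambda\ge1$ be its constant, which remains valid when we decrease $r$. Using $f$ as a competitor in $\Psi_\gamma(\tilde v)$ gives (5.1). Inequality (5.3) follows from (5.1) with $\tilde v=H$, together with (5.2). It remains to prove (5.2).

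Let $e=v-H$. On the image $J$ of each interval under $H$, define $w_J=\big(e/(|\mathcal Z|\,|H'|)\big)\circ H^{-1}$. A change of variables and the Poincaré inequality give, for every Lipschitz $\phi$,
$$\mathbb E[\phi'(H)e]=\sum_J\int_J\phi'w_J,\qquad\sum_J\Big\{\int_J(w_J')^2+\Big(\int_Jw_J\Big)^2\Big\}\asymp\|e\|_W^2.\tag{C.1}$$
We build a test function that detects both terms in braces.

Choose $\rho=Cr$ so that $|w_J''|\le\rho/4$ and $|w_J'|\le\rho|J|/4$ on each $J$. Put
$$\phi_1=-\operatorname{sign}(w_J')\min\{|w_J'|,\ \rho\operatorname{dist}(\cdot,\partial J)\}\quad\text{on }J,$$
and $\phi_1=0$ elsewhere. This function is $\rho$-Lipschitz and vanishes at the endpoints of each $J$.

Let $x_0$ be the left endpoint of $J$. On the left half of $J$, the function $|w_J'(x)|-\rho(x-x_0)$ is strictly decreasing, and it vanishes at $x_0+s$ for some $s\in[0,|J|/4]$. Clipping in this half occurs only on $[x_0,x_0+s]$, where $|w_J'|\le5\rho s/4$. On $[x_0+s,x_0+2s]$ we have $|w_J'|\ge3\rho s/4$. The right half is symmetric. The unclipped set thus carries at least a quarter of $\int_J(w_J')^2$, and
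$$\int_J\phi_1'w_J=-\int_J\phi_1w_J'\ge\frac14\int_J(w_J')^2.$$

Take a constant $R$ such that all $J\subset(0,R)$. Let $\phi_2$ be the continuous function that vanishes outside $[0,R+1]$, has derivative $\sum_J(\int_Jw_J)\mathbb 1_J$ on $[0,R]$, and is affine on $[R,R+1]$. The intervals $J$ have disjoint interiors, so $\int_J\phi_2'w_J=(\int_Jw_J)^2$.

By (C.1), the sum $\phi=\phi_1+\phi_2$ satisfies
$$\phi(0)=0,\quad\operatorname{Lip}(\phi)\le Cr,\quad\|\phi\|_{L^2}\le C\|e\|_W,\quad\mathbb E[\phi'(H)e]\ge c_1\|e\|_W^2,$$
with constants independent of $r$. Put $\mu=4\Lambda/c_1$ and decrease $r$ so that $\mu\phi\in\mathcal F$. Lemma D.1 gives
$$\Psi_\gamma(v)\ge(4\Lambda-\Lambda-C\gamma\mu^2)\|e\|_W^2.$$
This proves (5.2) once $\gamma_1$ is small. ∎

### C.3 Proof of Lemma 5.3

Work on one interval, with $n=\lceil C_1\nu\rceil$ for a large constant $C_1$. Approximate $v''$ by (P3) and $H''$ by (P2), and integrate twice. This gives polynomials $\pi,\tilde\pi$ of degree at most $n$ with
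$$\|v-\pi\|_{C^2}\le Ce^{-\nu},\qquad\|H-\tilde\pi\|_{C^2}\le Cn^{-8}.$$
By (P1), $\|\pi-\tilde\pi\|_{C^2}\le Cn^4(\|v-H\|_\infty+n^{-8})$. This proves (5.4).

Now take a small interval centered at the jump $z_*$. For some $A\ne0$, the function $H-A|z-z_*|^{11}$ has a Lipschitz eleventh derivative there. By (P2) and (P4), $E_n(H)\ge cn^{-11}-Cn^{-12}$, with constants depending on $H$. Since $\|v-H\|_\infty\ge E_n(H)-Ce^{-\nu}$, inequality (5.5) follows for $\nu$ above some $\nu_0$. For smaller $\nu$, apply the result at $\nu_0$ and decrease $c_H$. ∎

### C.4 Proof of Lemma 5.4

Let $\operatorname{cl}$ denote clipping between $\pm(4-|x|)_+$. The test function $\operatorname{cl}(-x)$ has squared $L^2$-norm $32/3$, which gives $\Psi_\gamma(v)\ge\beta-6\gamma$.

Let $F_v,F_H$ be the distribution functions of $v(Z)$ and $H(Z)$, and let $S=\{F_v-F_H>16\gamma\}\subset[-2,2]$. Put
$$k(x)=\int_0^x(1+f')\mathbb 1_S,\qquad A=\int_S(1+f').$$
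Then $\tilde f=\operatorname{cl}(f-k)$ belongs to $\mathcal F$ and equals $f-k$ on $[-2,2]$. Since $|k|\le A$,
$$\|\tilde f\|_{L^2}^2\le\|\operatorname{cl}f\|_{L^2}^2+2A\int(4-|x|)_+\,dx\le\|f\|_{L^2}^2+32A.$$
Replacing $f$ by $\tilde f$ increases the difference of expectations by $\int_S(1+f')(F_v-F_H)$. Optimality of $f$ therefore gives
$$\int_S(1+f')(F_v-F_H-16\gamma)\le0.$$
Hence $f'=-1$ almost everywhere on $S$. By right continuity, $S$ contains a right neighborhood of each of its points. The right derivative of $f$ thus equals $-1$ everywhere on $S$.

Let $P$ be the law of $v(Z)$. Since $F_H(x)\le F_v(x-\beta)$, every $x\notin S$ satisfies $P((x-\beta,x])\le16\gamma$. Cover $[-2,2]$ by at most $4/\beta+2$ cells $(x_0,x_0+\beta]$. In each cell, a point $x\notin S$ satisfies $P((x_0,x])\le16\gamma$, and the set of such points has $P$-measure at most $16\gamma$. Summing over the cells finishes the proof. ∎

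### C.5 Proof of Lemma 5.5

**Step 1: A polynomial model.** Let $p(s)=\prod_{j=1}^{11}(s^2-j^2)$. Choose nodes $-12=s_0<s_1<\dots<s_{22}=12$, with one inner node in each gap between consecutive roots of $p$. Put $\omega_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. Both $p(s_i)$ and $\omega_i$ have sign $(-1)^i$. By avoiding the zero sets of finitely many nonzero polynomials in the inner nodes, we can also ensure that:

- $p'(s_i)\ne0$ for all $i$;
- the values $|p(s_i)|$ are distinct, except that $p(s_0)=p(s_{22})$;
- $\omega_0\ne\omega_{22}$.

**Step 2: Kernel interpolation.** Let $\psi(z)$ be the function $w\mapsto z\sigma'(wz)$ in $L^2(N(0,1))$. The map $\psi$ is smooth, and $K(z,z')=\langle\psi(z),\psi(z')\rangle$. The vectors $\psi^{(j)}(1/2)/j!$, for $0\le j\le22$, are linearly independent, because $\mathcal A$ is dense in $C^{22}[1/4,3/4]$. Let $\Gamma$ be their positive definite Gram matrix.

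Set $z_i=1/2+\epsilon s_i$. The divided differences $D_j=\psi[z_0,\dots,z_j]$ have a Gram matrix $\Gamma_\epsilon$ that tends to $\Gamma$ as $\epsilon\to0$. Given a polynomial $\pi$ of degree at most 22, define $U_\epsilon\pi=\langle\sum_jx_jD_j,\psi(\cdot)\rangle$ by requiring $U_\epsilon\pi(z_i)=\pi(s_i)$ for all $i$. Equivalently,
$$(\Gamma_\epsilon x)_j=\epsilon^{-j}\pi[s_0,\dots,s_j].$$
If $\pi_{22}$ is the coefficient of $s^{22}$ in $\pi$ and $e_{22}$ is the last coordinate vector, then $\epsilon^{22}x\to\pi_{22}\Gamma^{-1}e_{22}$. This has two consequences.

First, the 23rd derivative of $s\mapsto U_\epsilon\pi(1/2+\epsilon s)-\pi(s)$ is $O(\epsilon)$. This function has 23 zeros, so Rolle's theorem gives
$$U_\epsilon\pi(1/2+\epsilon\,\cdot)\to\pi\quad\text{in }C^{10}[-12,12].\tag{C.2}$$
Second, write $U_\epsilon\pi=\sum_iq_iK(\cdot,z_i)$. The coefficient of $\psi(z_i)$ in $D_j$ is $O(\epsilon^{-j})$, and it equals $\epsilon^{-22}\omega_i$ for $j=22$. Therefore
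$$\epsilon^{44}q_i\to\pi_{22}(\Gamma^{-1})_{22,22}\,\omega_i.\tag{C.3}$$
By linearity, both limits are uniform over bounded sets of $\pi$.

**Step 3: An exact junction.** Define
$$J_\epsilon(v)=\Big(\epsilon^j\big[v^{(j)}(z_{22})-(-1)^jv^{(j)}(z_0)\big]\Big)_{j=0}^{10}.$$
By (C.2), $J_\epsilon U_\epsilon\pi$ converges to the vector of derivatives of $\pi(s)-\pi(-s)$ at $s=12$, of orders $0$ to $10$. This limit vanishes for $\pi=p$. It is also a bijection from the odd polynomials of degree at most 21 onto $\mathbb R^{11}$. Indeed, the dimensions agree, and an element of its kernel has zeros of order 11 at both $\pm12$.

Consequently, for small $\epsilon$ the map $J_\epsilon U_\epsilon$ is onto, and there are $p_\epsilon\to p$ with $J_\epsilon U_\epsilon p_\epsilon=0$. Fix a small $\epsilon$, and write $h_0=U_\epsilon p_\epsilon=\sum_iq_i^0K(\cdot,z_i)$. By (C.2), (C.3) and Step 1:

- $q_i^0$ has sign $(-1)^i$, and $q_0^0\ne q_{22}^0$;
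- the values $(-1)^ih_0(z_i)$ are positive and distinct, except that those at $i=0$ and $i=22$ coincide;
- $h_0'(z_i)\ne0$ for all $i$, and $h_0'(z_0)<0<h_0'(z_{22})$.

**Step 4: From nodes to intervals.** Define
$$h_{\rho,q}=\sum_iq_i\int_0^1K(\cdot,z_i+\rho|q_i|s)\,ds.$$
The map $(\rho,q)\mapsto J_\epsilon(h_{\rho,q})$ is smooth near $(0,q^0)$ and vanishes at that point, where its derivative in $q$ is onto. The implicit function theorem gives $q(\rho)\to q^0$ with $J_\epsilon(h_{\rho,q(\rho)})=0$.

For small $\rho>0$ and $q=q(\rho)$, let
$$\mathcal Z=\bigcup_{i=0}^{22}(-1)^i\,[z_i,\ z_i+\rho|q_i|].$$
This set is admissible. Since $K$ is odd in each argument, $\mathbb E[K(\cdot,Z)]=(\rho/|\mathcal Z|)\,h_{\rho,q}$. By Step 3 and continuity, this odd function is positive on $\mathcal Z$ and has nonvanishing derivative there.

The images of the intervals are disjoint, except for those with $i=0$ and $i=22$. These two intervals have different lengths, and their images lie on opposite sides of a common endpoint. Traverse interval $0$ toward $z_0$, and then interval $22$ away from $z_{22}$. The equation $J_\epsilon(h_{\rho,q})=0$ says exactly that the concatenation is $C^{10}$. Reversing the traversal if necessary puts the shorter interval first, so we have a template. ∎

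## D Proof of a Supporting Lemma

**Lemma D.1.** Let $v,e\in C^2(\mathcal Z)$. Suppose $v_s=v+se$ satisfies $|v_s'|\ge1/M$ and $|v_s''|\le M$ for all $s\in[0,1]$. Then, for every 1-Lipschitz $f$,
$$\big|\mathbb E[f(v+e)-f(v)-f'(v)e]\big|\le C\|e\|_W^2.$$
Moreover, the laws of $v(Z)$ and $(v+e)(Z)$ are within $C\|e\|_W$ in total variation. The constant $C$ depends only on $M$ and $\mathcal Z$.

*Proof.* On each interval $I$ of $\mathcal Z$, for Lipschitz $\chi$ and $k\in C^1(I)$, integration by parts gives
$$\int_I\chi'(v_s)\,k=\Big[\chi(v_s)\frac{k}{v_s'}\Big]_{\partial I}-\int_I\chi(v_s)\Big(\frac{k}{v_s'}\Big)'.\tag{D.1}$$
If $|\chi|\le1$, the right side has modulus at most $C(\|k\|_\infty+\|k'\|_{L^1})$.

For smooth $f$, take $\chi=f'$ and $k=e^2$. This bounds the second derivative of $s\mapsto\mathbb E[f(v_s)]$ by $C\|e\|_W^2$, and Taylor's formula gives the first claim. The general case follows by mollification and dominated convergence, since $v(Z)$ has a density.

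Next take $k=e$ and any smooth Lipschitz $\chi$ with $|\chi|\le1$. The derivative of $s\mapsto\mathbb E[\chi(v_s)]$ is bounded by $C\|e\|_W$. Integrating over $s$ and taking the supremum over $\chi$ proves the second claim. ∎
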